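# The Cost of a Smooth Trend and a Mean Jump for Locating a Variance Change-Point

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a variance change-point can be located when the mean is unknown. The errors are independent and Gaussian, the two variances are fixed and unequal, and the mean ranges over a bounded piecewise Sobolev class of order $m$ with at most one jump. A recent analysis of this model gives the localization rate $O_P((\log n)^4(\log\log n)^2)$. We prove that the minimax mean squared error, averaged over the location of the change, is $R+(\Gamma P+o(1))n^{-2m/(2m+1)}$. Here $R$ is the risk of an oracle who knows the mean, $\Gamma$ is an explicit functional of a random walk, and $P$ is Pinsker's constant at an effective variance. We find this variance by solving a minimax Wiener–Hopf problem. For $m=1$ it is the squared harmonic mean of the two standard deviations. The mean jump affects neither term. For the worst-case location, however, it changes the leading term. In the large-sample limit, jumps of size at most $\kappa$ add $\Gamma\kappa^2/4+o(\kappa^2)$ as $\kappa\to0$. For every fixed $\kappa>0$, they double the oracle risk as the pre-change variance tends to zero.

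## 1 Introduction

A change of fixed size between two known distributions can be located to within $O_P(1)$ observations (Hinkley, 1970). Under squared loss, the best constant is attained by a posterior mean, the Pitman estimator (Ibragimov & Has'minskii, 1981). In applications the mean often drifts while the variance changes. Gao et al. (2019) studied a variance change under a smooth mean. Anonymous (2026) added a mean jump and proposed alternating between weighted spline smoothing and likelihood-based localization. Theorem 4.1 of that paper states the rate $O_P((\log n)^4(\log\log n)^2)$ for the variance change-point. Differencing the data removes the logarithms (Lemma C.1 below). It remains to ask whether the oracle constant can be reached, how fast, and whether feeding the variance estimates back into the smoother helps.

Several lines of work bear on these questions. Ritov (1990) proved first-order efficiency for a change between two unknown distributions, and Chan (2023) studied optimal error probabilities for piecewise constant means. Luo et al. (2026) obtained minimax localization rates and limit laws for simultaneous changes in piecewise constant moments. Moen (2024) gave testing rates for variance changes, and Wu & Zhou (2019) gave nearly optimal rates for jumps in a smooth trend. Enikeeva et al. (2018) showed that a variance change known to accompany a mean bump can help to detect it. For function estimation, Pinsker (1980) found the exact minimax constant, Efromovich & Pinsker (1996) treated heteroscedastic noise, and Oudshoorn (1998) showed that jumps leave the constant unchanged. The closest work in spirit is that of Golubev & Härdle (2000) and Dalalyan et al. (2006). From them we take the idea that a nonparametric nuisance contributes a Pinsker-type second-order term to the risk. Their parameters are regular, whereas a change-point is not, and here the trend must be estimated exactly where the noise level is discontinuous.

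The contributions of this paper, for the Gaussian model of Section 2, are as follows.

1. For the risk averaged over the location, we find the first two terms of the minimax risk with exact constants. An estimator that knows the smoothness and radius of the class, but not the variances, attains both. Within our family of plug-in estimators, every symmetric kernel has a strictly larger second term.
2. For the worst-case risk, we prove that the possibility of one mean jump makes the oracle constant unattainable. We determine the loss exactly in two limits: small jumps, and strong variance changes.

Section 2 introduces the model, and Section 3 describes the estimator. Section 4 states the results, Section 5 evaluates a constant, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Setup

We observe
$$y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n.$$
The errors are independent, $N(0,\sigma^2)$ for $i\le\tau$ and $N(0,\delta^2)$ for $i>\tau$. The positive numbers $\sigma\ne\delta$ do not depend on $n$, and $\tau\in I_n=\mathbb Z\cap[n/\log n,\,n-n/\log n]$. Put $a=\sigma^{-2}$, $b=\delta^{-2}$ and $s_0=(\sigma^2,\delta^2)$.

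Fix an integer $m\ge1$ and $L,B>0$. The class $\mathcal F$ consists of the functions that, for some $t_0\in[0,1]$, are $m$-th order Sobolev on $[0,t_0]$ and on $(t_0,1]$ and satisfy
$$\int_0^1\{f^{(m)}\}^2\le L^2,\qquad \max_{0\le j<m}\|f^{(j)}\|_\infty\le B.$$
Derivatives are taken piecewise. Let $\mathcal F_\kappa$ be the subclass whose jump at $t_0$ has absolute size at most $\kappa$, and let $\mathcal S$ be the subclass with no break ($t_0=1$). For a class $\mathcal G$, define
$$\mathcal A_n(\mathcal G)=\inf_{\hat\tau}\sup_{f\in\mathcal G}\frac1{|I_n|}\sum_{\tau\in I_n}\mathbb E(\hat\tau-\tau)^2,\qquad 
\mathcal M_n(\mathcal G)=\inf_{\hat\tau}\sup_{f\in\mathcal G}\max_{\tau\in I_n}\mathbb E(\hat\tau-\tau)^2 .$$
The infima run over all real-valued estimators, including those that use $\sigma$ and $\delta$.

We next describe the oracle. For $x\in\mathbb R^{\mathbb Z}$ and variances $s=(s_1,s_2)$, set $W_0=\Sigma_0=0$ and
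$$W_k-W_{k-1}=\tfrac12\log(s_2/s_1)-\tfrac12(s_1^{-1}-s_2^{-1})x_k^2,\qquad \Sigma_k-\Sigma_{k-1}=x_k\qquad(k\in\mathbb Z).$$
For an integer interval $A$, let $\pi$ be the distribution on $A$ with $\pi_k\propto e^{W_k}$, and put
$$T_A(x;s)=\sum_{k\in A}k\pi_k,\qquad D_A(x)=(a-b)\operatorname{Cov}_\pi(k,\Sigma_k).$$
When $s$ is omitted it equals $s_0$. The subscript $l$ means $A=[-l,l]$, and no subscript means $A=\mathbb Z$. For finite $A$, $D_A(x)$ is the derivative of $t\mapsto T_A(x-t\mathbf 1)$ at zero.

Extend the errors independently to all $i\in\mathbb Z$ and write $\xi_i=\epsilon_{\tau+i}$. The oracle Pitman estimator is $\tau^*=\tau+T(\xi)$. By shift equivariance, it is a function of $\epsilon$ alone. Define
$$R=\mathbb E\,T(\xi)^2,\qquad \Gamma=\mathbb E\,D(\xi)^2 .$$
Both depend only on $(\sigma,\delta)$ and are finite, and $\Gamma>0$ (Appendix A).

## 3 Method

Let $v=\lceil\log^2n\rceil$, and set $y_i=0$ outside $1,\dots,n$.

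**Algorithm 1: Variance change-point localization**

- *Step 1.* Compute $\hat s=(\hat\sigma^2,\hat\delta^2)$ and a pilot location $\tilde\tau$ as in Section 3.1.
- *Step 2.* Compute an estimate $\hat\mu$ of the mean at the change as in Section 3.2.
- *Step 3.* Return $\hat\tau=\tilde\tau+T_{2v}\big((y_{\tilde\tau+i}-\hat\mu)_i;\hat s\big)$.

### 3.1 Initialization

Put $Q_j=(y_{2j}-y_{2j-1})^2/2$ for $1\le j\le n/2$. Let $\hat\sigma^2$ and $\hat\delta^2$ be the averages of the first and the last $\lfloor n/(4\log n)\rfloor$ of these values. Set
$$\tilde\tau=2\operatorname*{argmax}_k\ (\hat\sigma^2-\hat\delta^2)\sum_{j\le k}\Big(Q_j-\frac{\hat\sigma^2+\hat\delta^2}2\Big).$$

### 3.2 Mean estimation given the pilot

Let $\mathcal K$ be the set of smooth, compactly supported, real kernels with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $0<j<m$. For $K\in\mathcal K$ and $\rho\ge1$, define
$$\hat\mu_\rho(k)=\sum_jy_{k+j}\int_{(j-1)/\rho}^{j/\rho}K,\qquad w_\rho=\{\rho^{-1/2}+(\rho/n)^{m-1/2}\}\log n.$$
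Put $r=n^{2m/(2m+1)}$ and $h=r/n$, so that $h^{2m}=1/r$.

For $\rho=1,2,4,\ldots\le r$, let $J_\rho$ be the closed interval with centre $\hat\mu_\rho(\tilde\tau)$ and half-width $w_\rho$. Let $J$ be the last nonempty set among $J_1,\ J_1\cap J_2,\ J_1\cap J_2\cap J_4,\dots$. We take $\hat\mu$ to be the projection of $\hat\mu_r(\tilde\tau)$ onto $J$. Intersecting intervals is a device of Goldenshluger & Nemirovski (1997). Here it serves only to protect against the mean jump.

With $\widehat K(\omega)=\int K(t)e^{i\omega t}dt$, the quality of a kernel is measured by
$$V(K)=L^2\sup_{\omega\ne0}\frac{|1-\widehat K(\omega)|^2}{\omega^{2m}}+N(K),\qquad N(K)=\sigma^2\int_{-\infty}^0K^2+\delta^2\int_0^\infty K^2 .$$
We either fix $K$, or choose it from a finite list by minimizing $V$ with $\hat s$ in place of $s_0$.

## 4 Theoretical Results

Pinsker's constant at noise variance $\nu$ is
$$P(\nu)=\{(2m+1)L^2\}^{\frac1{2m+1}}\Big\{\frac{m\nu}{\pi(m+1)}\Big\}^{\frac{2m}{2m+1}}.$$
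Define the effective variance
$$\nu_m=\frac{m+1}m\int_0^\infty\Big\{\Big(1+\frac x{\sigma^2}\Big)\Big(1+\frac x{\delta^2}\Big)\Big\}^{-1-\frac1{2m}}dx .$$
All results below concern the model of Section 2.

**Theorem 4.1 (Average location).** *For $\mathcal G=\mathcal S$ and for $\mathcal G=\mathcal F$, as $n\to\infty$,*
$$\mathcal A_n(\mathcal G)=R+\{\Gamma P(\nu_m)+o(1)\}\,n^{-2m/(2m+1)}.$$
*The upper bound is attained by Algorithm 1 with a slowly growing list of kernels, without knowledge of $\sigma$, $\delta$ or $t_0$.*

An unweighted smoother treats the two sides of the change symmetrically. The next result shows what this costs.

**Corollary 4.1.** *For a fixed $K\in\mathcal K$, the supremum over $\mathcal F$ of the average risk of Algorithm 1 is $R+\{\Gamma V(K)+o(1)\}n^{-2m/(2m+1)}$. If $K$ is even, then*
$$\frac{V(K)}{P(\nu_m)}\ge\Big(\frac{\sigma^2+\delta^2}{2\nu_m}\Big)^{\frac{2m}{2m+1}}>1,$$
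*and the middle term tends to infinity as $\sigma/\delta\to0$ or $\infty$.*

Under the average risk the two changes are rarely close. Under the worst-case risk they may be.

**Theorem 4.2 (Worst-case location, small jumps).** *As $\kappa\downarrow0$, both $\liminf_n\mathcal M_n(\mathcal F_\kappa)$ and $\limsup_n\mathcal M_n(\mathcal F_\kappa)$ equal*
$$R+\tfrac14\Gamma\kappa^2+o(\kappa^2).$$
*In particular, $\mathcal M_n(\mathcal S)\to R$, whereas $\liminf_n\mathcal M_n(\mathcal F_\kappa)>R$ for every $\kappa>0$. Moreover, $\mathcal M_n(\mathcal F)=O(1)$.*

**Theorem 4.3 (Worst-case location, strong variance change).** *Fix $\delta$ and $\kappa>0$, and let $\sigma\downarrow0$. Then $R\sim\frac2{\sqrt\pi}\frac\sigma\delta\sqrt{\log(\delta/\sigma)}$, and*
$$\frac{\liminf_n\mathcal M_n(\mathcal F_\kappa)}R\to2,\qquad \frac{\limsup_n\mathcal M_n(\mathcal F)}R\to2 .$$

The factor two has a simple cause. The oracle errs mainly when the first high-variance observation happens to fall very near the current mean. When a jump is possible, there are two such levels, the means before and after the jump.

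## 5 Illustration

For $m=1$ the integral is elementary and gives $\nu_1=\{2\sigma\delta/(\sigma+\delta)\}^2$. The table evaluates Corollary 4.1 in this case. The entries come from the formulas; no simulation is involved. The ratio 4 is the one used in the main simulations of Anonymous (2026).

| $\sigma^2/\delta^2$ | $\nu_1/\delta^2$ | $(\sigma^2+\delta^2)/(2\delta^2)$ | Lower bound on $V(K)/P(\nu_1)$ for even $K$ |
|---|---|---|---|
| 4 | 1.78 | 2.5 | 1.25 |
| 16 | 2.56 | 8.5 | 2.22 |
| 100 | 3.31 | 50.5 | 6.15 |

## 6 Conclusion and Discussion

The two parts of an unknown mean have different costs. The smooth trend costs a vanishing amount, and on average one smoothing pass adapted to the estimated variances reaches the optimal second-order constant. The jump is free on average, even at second order, but it has a non-vanishing cost in the worst case.

The results have limitations. They use independent Gaussian errors and squared loss, and the estimator of Theorem 4.1 is tuned to the smoothness class. The worst-case constant is determined only in the two limits above. We do not address the mean change-point or the tests of Anonymous (2026).

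## A Theoretical Background of the Oracle Estimator

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. The symbol $\tilde O$ hides powers of $\log n$. Bounds are uniform in $f\in\mathcal F$, in $\tau\in I_n$, and in $(\sigma,\delta)$ over compact subsets of $\{\sigma,\delta>0,\ \sigma\neq\delta\}$. The variables whose $L^2$ norms we estimate have fourth moments at most polynomial in $n$, so exceptional events can be ignored in those estimates.

We use Gaussian concentration in the following form. If $Z$ is a centred Gaussian element of a Hilbert space whose covariance operator has norm at most $\lambda$, then $\mathbb P(|\|Z\|-\mathbb E\|Z\||>x)\le2e^{-x^2/(2\lambda)}$.

**Lemma A.1.** *There is $c_0>0$ such that the following hold uniformly over deterministic $u\in\mathbb R^{\mathbb Z}$ with $\|u\|_\infty\le c_0$.*

*(a) Let $p\ge1$, $l\ge0$ and $A\supset[-l,l]$. At $\xi+u$, the variables $T_A$ and $D_A$ are bounded in $L^p$, and they differ from $T$ and $D$ by $O(e^{-c_pl})$ in $L^p$.*

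*(b) For $|t|\le c_0$, $\|T(\xi-t\mathbf 1)-T(\xi)-tD(\xi)\|_2\le Ct^2$. Further, let $z=\xi+u$, $\mu=u_0$ and $\varpi=\max_{|i|\le l}|u_i-\mu|$. Then*
$$\begin{aligned}\|T(\xi)-T_l(z)-\mu D_l(z)\|_2&\le C(\mu^2+\varpi+e^{-cl}),\\ \|D_l(z)-D(\xi)\|_2&\le C(|\mu|+\varpi+e^{-cl}).\end{aligned}\tag{1}$$

*(c) W.o.p., simultaneously for all $[-v,v]\subset A\subset[-3v,3v]$ and all $\zeta,u',s$ with $|\zeta|+\|u'\|_\infty+|s-s_0|\le v^{-2}$,*
$$T_A(\xi+u-\zeta\mathbf 1+u';s)=T(\xi+u)+\zeta D_v(\xi+u)+\tilde O(\zeta^2+\|u'\|_\infty+|s-s_0|+n^{-1}).$$

*Proof.* The expectation $\mathbb Ee^{W_k(\xi+u)/2}$ is a product of $|k|$ Gaussian integrals, each finite and continuous in one coordinate of $u$. At zero each equals $\{2\sigma\delta/(\sigma^2+\delta^2)\}^{1/2}<1$. Hence, for small $c_0$,
$$\mathbb Ee^{W_k(\xi+u)/2}\le e^{-c|k|},\qquad \|\min(1,e^{W_k})\|_p\le e^{-c|k|/p}.\tag{2}$$
Since $0\in A$ and $W_0=0$, we have $\pi_k\le\min(1,e^{W_k})$.

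(a) Both $T_A$ and $D_A$ are polynomials in sums $\langle Z\rangle_A=\sum_{k\in A}\pi_kZ_k$, where each $L^p$ norm of $Z_k$ grows polynomially in $|k|$. Hölder's inequality and (2) bound these sums. They also give the truncation error, because
$$\langle Z\rangle_{\mathbb Z}-\langle Z\rangle_A=\sum_{k\notin A}\pi^{\mathbb Z}_k\,(Z_k-\langle Z\rangle_A).$$

(b) Along deterministic directions of supremum norm at most one, the first two derivatives of $W_k$ have $L^p$ norm $O(|k|)$. For finite $A$, the corresponding derivatives of $T_A$ are therefore polynomials of the same kind, bounded in $L^p$ uniformly in $A$. Apply Taylor's formula with integral remainder, and then (a). For (1), expand $T_l(z-u)$ and $D_l(z-u)$ about $z$, and write $u=\mu\mathbf 1+(u-\mu\mathbf 1)$ on $[-l,l]$.

(c) By (2), (a) and Markov's inequality, w.o.p.
$$\max_{|i|\le3v}|\xi_i|\le\log n,\qquad \sum_{|k|>v}e^{W_k(\xi+u)/2}\le e^{-cv/2},\qquad |T_v-T|(\xi+u)\le 1/n.$$
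On this event the perturbation changes each $W_k$, $|k|\le3v$, by $O(1)$. So $T_A-T_v=O(1/n)$ at the perturbed argument. The first two derivatives of $T_v$ in $(x,s)$ are $\tilde O(1)$ throughout the neighbourhood, and Taylor's formula finishes the proof. □

To see that $\Gamma>0$, write $D(\xi)=(a-b)\sum_i\xi_ic_i$ with $c_i=\operatorname{Cov}_\pi(k,\mathbb I\{k\ge i\})>0$. The distribution $\pi$ depends only on the $|\xi_i|$, and the signs of the $\xi_i$ are independent and uniform. Thus $\Gamma=(a-b)^2\sum_i\mathbb E\,\xi_i^2c_i^2>0$.

The next lemma is a quantitative form of the classical optimality of the Pitman estimator.

**Lemma A.2.** *Let $\tau$ be uniform on $I_n$ and put $\gamma=n^{-1/2}$, or let $\tau$ have weights $p_k\propto e^{-|k-k_0|/M}$ on $\mathbb Z$, with $M$ large, and put $\gamma=1/M$. Let $f$ be independent of $(\tau,\epsilon)$. If $\hat\tau$ is a function of $(f,\epsilon)$ and $\Delta=\|\hat\tau-\tau^*\|_2<\infty$, then*
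$$|\mathbb E(\hat\tau-\tau)^2-R-\Delta^2|\le C\gamma\Delta .$$

*Proof.* Expand the square around $\tau^*$. The cross term is $2\mathbb E[(\hat\tau-\tau^*)(\tau^*-\mathbb E[\tau\mid\epsilon])]$. So it suffices to show that $\|\tau^*-\mathbb E[\tau\mid\epsilon]\|_2\le C\gamma$.

For the uniform prior, $\mathbb E[\tau\mid\epsilon]=\tau+T_{I_n-\tau}(\xi)$. Apply Lemma A.1(a), with $l$ the distance from $\tau$ to the nearer end of $I_n$, and average the squared bounds.

For the second prior, put $\lambda_k=\log(p_{\tau+k}/p_\tau)$ and $\pi_k^t\propto e^{W_k+t\lambda_k}$. The mean of $\pi^t$ moves from $\tau^*-\tau$ at $t=0$ to $\mathbb E[\tau\mid\epsilon]-\tau$ at $t=1$. Since $|\lambda_k|\le|k|/M$, its derivative satisfies
$$|\operatorname{Cov}_{\pi^t}(k,\lambda_k)|\le M^{-1}\sum_kk^2e^{|k|/M}\min(1,e^{W_k}).$$
By (2), the right side has $L^2$ norm $O(1/M)$. □

If $\tau+g(\xi)$ is a function of $\epsilon$ alone and $g(\xi)\in L^2$, letting $M\to\infty$ gives $\mathbb Eg(\xi)^2=R+\|g(\xi)-T(\xi)\|_2^2$. With Lemma A.1(b), this yields
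$$\mathbb Eg(\xi)^2\ge R,\qquad \mathbb E\,T(\xi-t\mathbf 1)^2=R+\Gamma t^2+O(|t|^3).\tag{3}$$

## B Theoretical Derivation of the Effective Variance

For $x\ge0$ and an even function $S\ge0$, put
$$q(x)=(1+ax)(1+bx),\quad \psi(x)=\int_0^x\frac{dt}{q(t)}=\frac1{a-b}\log\frac{1+ax}{1+bx},\quad \mathcal I(S)=\frac1{2\pi}\int\psi(S(\omega))\,d\omega .$$
For $\Omega>0$, define $S_*\ge0$ by $q(S_*(\omega))=\max\{1,|\Omega/\omega|^{2m}\}$. Then $\{S_*>x\}=\{|\omega|<\Omega q(x)^{-1/(2m)}\}$. Integrating over these level sets gives
$$\mathcal I(S_*)=\frac\Omega\pi\,\frac{m\nu_m}{m+1},\qquad \frac1{2\pi}\int\omega^{2m}S_*=\frac{\Omega^{2m+1}}{\pi(2m+1)}\,\frac{m\nu_m}{m+1}.$$
Choose $\Omega$ so that the second quantity equals $L^2$. Then
$$\frac1{2\pi}\int\omega^{2m}S_*=L^2,\qquad \mathcal I(S_*)=P(\nu_m).\tag{4}$$
This computation is also valid when $a=b$, in which case $\psi(x)=x/(1+ax)$ and $\nu_m=1/a$.

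We use standard facts about Hardy spaces of the upper half-plane (Garnett, 2007). The space $H^2$ consists of the Fourier transforms of functions in $L^2(0,\infty)$. Every real $L^2$ function is the boundary real part of an $H^2$ function, whose real part is its Poisson integral. Every $H^1$ function integrates to zero over $\mathbb R$.

**Lemma B.1.** $\inf_{K\in\mathcal K}V(K)\le P(\nu_m)$.

*Proof.* **I. A square-integrable kernel.** The function $\phi=(a-b)\psi(S_*)$ is even, bounded and compactly supported. Take $F\in H^2$ with $\operatorname{Re}F=\phi/2$ on $\mathbb R$, and put $U=e^F$. Since $\operatorname{Re}F$ is bounded,
$$|U^{\pm1}-1|\le C|F|,\qquad |U^{\pm1}-1\mp F|\le C|F|^2.$$
Hence $U^{\pm1}-1\in H^2$ and $U^{\pm1}-1\mp F\in H^1$. It follows that $\int\operatorname{Re}(U^{\pm1}-1)=\pm\frac12\int\phi$, and so
$$\int|U^{\pm1}-1|^2=\int(e^{\pm\phi}-1\mp\phi).\tag{5}$$

Define $K\in L^2$ by
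$$\widehat K=\frac b{a-b}(U-1)-\frac a{a-b}(1/\bar U-1).$$
It is real, because $U(-\omega)=\overline{U(\omega)}$. The two terms are the transforms of its restrictions to $t>0$ and $t<0$. From $|U|^2=(1+aS_*)/(1+bS_*)$ we get
$$1-\widehat K=\frac1{(1+bS_*)\bar U},\qquad |1-\widehat K|^2=\frac1{q(S_*)}=\min\{1,|\omega/\Omega|^{2m}\}.$$
So the first term of $V(K)$ is $L^2\Omega^{-2m}$. By Plancherel's identity, (5) and (4),
$$\begin{aligned}N(K)&=\frac1{2\pi(a-b)^2}\int\{b(e^\phi-1-\phi)+a(e^{-\phi}-1+\phi)\}\\&=\frac1{2\pi}\int\Big\{\psi(S_*)-\frac{S_*}{q(S_*)}\Big\}=P(\nu_m)-L^2\Omega^{-2m}.\end{aligned}$$
Thus $V(K)=P(\nu_m)$.

**II. Compact support.** Define $G$ by $\widehat G=(1-\widehat K)/(-i\omega)^m$. Then $G,\dots,G^{(m-1)}\in L^2$ and $G^{(m)}=\mathsf d_0-K$, where $\mathsf d_0$ is the unit mass at zero. Take an even $\chi\in C_c^\infty$ with $\chi(0)=1$ and $\widehat\chi\ge0$. Put $G_M=G\chi(\cdot/M)$ and $K_M=\mathsf d_0-G_M^{(m)}$.

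The kernel $K_M$ is compactly supported and has the required moments. By Leibniz's rule, $K_M\to K$ in $L^2$. Also $\|\widehat G_M\|_\infty\le\|\widehat G\|_\infty$, because $\widehat G_M$ is the convolution of $\widehat G$ with a probability density. Hence $\limsup_MV(K_M)\le V(K)$.

**III. Smoothness.** Approximate $K_M$ in $L^2$ by smooth functions supported in a fixed interval, and restore the $m$ moments by adding small multiples of $m$ fixed smooth functions. The difference $g$ from $K_M$ has $m$ vanishing moments, so $|\widehat g(\omega)|\le C_M\|g\|_2|\omega|^m$. Therefore $V$ converges along the approximation. □

The following formula belongs to classical Wiener–Hopf theory. Related identities appear in Guo et al. (2005) and, for channels whose signal-to-noise ratio jumps, in Venkat et al. (2013). We prove the form that we need.

**Lemma B.2.** *Let $(X_j)_{j\in\mathbb Z}$ be centred, stationary, Gaussian and independent of $\xi$. Suppose that $\mathbb EX_0X_j=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)e^{ij\omega}d\omega$, with $g\ge0$ even, bounded and supported in $[-\pi,\pi]$. Then*
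$$\operatorname{Var}(X_0\mid X+\xi)=\frac{1-e^{-(a-b)\mathcal I(g)}}{a-b}.$$

*Proof.* Let $U$ be the outer function on the unit disc with boundary modulus $|U|^2=(1+ag)/(1+bg)$ and $U(0)>0$. Then $U^{\pm1}$ are bounded and analytic, and $U(0)^2=e^{(a-b)\mathcal I(g)}$. Define $E$ on the circle by the equivalent equations
$$(1+ag)E=U/U(0),\qquad (1+bg)E=1/\{U(0)\bar U\}.$$
Write $[\cdot]_j$ for Fourier coefficients, which are real here, and put $k_j=[1-E]_j$. The first equation gives $a[gE]_j=k_j$ for $j\le0$. The second gives $b[gE]_j=k_j$ for $j>0$.

For $Z=X_0-\sum_jk_j(X_j+\xi_j)$, it follows that
$$\operatorname{Cov}(Z,X_j+\xi_j)=[gE]_j-k_j\operatorname{Var}\xi_j=0\qquad\text{for all }j.$$
The conditional variance is therefore $\operatorname{Cov}(Z,X_0)=[gE]_0$. Subtracting the constant terms of the two equations gives $(a-b)[gE]_0=1-U(0)^{-2}$. □

## C Proofs of the Main Theorems

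### C.1 Technical lemmas

Every $f\in\mathcal F$ is bounded, and
$$|f(t)-f(t')|\le C|t-t'|^{1/2}\quad\text{when }t,t'\text{ lie on the same side of }t_0.\tag{6}$$

**Lemma C.1.** *W.o.p., $|\hat s-s_0|=\tilde O(n^{-1/2})$ and $|\tilde\tau-\tau|\le v$. Moreover, $\mathbb E(\tilde\tau-\tau)^2\le C$.*

*Proof.* Write $Q_j=(d_j+g_j)^2$. The $d_j$ are deterministic, with $\sum d_j^2\le C$ by (6). The $g_j$ are independent centred normal variables. Apart from at most one straddling pair, they have variance $\sigma^2$ on the left of $\tau$ and $\delta^2$ on the right. For $l$ consecutive indices $j\le\lfloor\tau/2\rfloor$, Gaussian concentration gives
$$\mathbb P\Big(\Big|\big(\textstyle\sum Q_j\big)^{1/2}-\sigma\sqrt l\Big|>C+x\Big)\le2e^{-cx^2}.$$
The same holds with $\delta$ for $j>\lfloor\tau/2\rfloor$. Taking $x=\log n$ proves the bound on $\hat s$.

On that event, $(\hat\sigma^2+\hat\delta^2)/2$ lies in the middle half of the interval between the two variances. A maximizer at distance $l$ from $\lfloor\tau/2\rfloor$ then forces the average of the $l$ intervening $Q_j$ to miss its variance by at least $|\sigma^2-\delta^2|/4$. This has probability at most $Ce^{-cl}$. Summing over $l$ proves the other two claims. □

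Consequently, w.o.p.,
$$\hat\tau-\tau=T_A\big((y_{\tau+i}-\hat\mu)_i;\hat s\big)\quad\text{for an interval }[-v,v]\subset A\subset[-3v,3v].\tag{7}$$

**Lemma C.2.** *For Algorithm 1 with a fixed $K\in\mathcal K$, put $\Delta_\tau=\|\hat\tau-\tau^*\|_2$. Uniformly in $f\in\mathcal F$,*
$$|I_n|^{-1}\sum_{\tau\in I_n}\Delta_\tau^2\le\{\Gamma V(K)+o(1)\}/r.$$

*Proof.* Let $K$ be supported in $[-c_K,c_K]$, with $c_K\ge1$. Let $G$ be the compactly supported solution of $G^{(m)}=\mathsf d_0-K$, so that $|\widehat G|=|1-\widehat K|/|\omega|^m$. If $f$ has no break within distance $c_K\lambda$ of $t$, integration by parts gives
$$f(t)-\int K(x)f(t+\lambda x)\,dx=(-\lambda)^m\int G(x)f^{(m)}(t+\lambda x)\,dx.\tag{8}$$
By Cauchy–Schwarz, this is $O(\lambda^{m-1/2})$. By (6), replacing the integral on the left by the sum defining $\hat\mu_\rho$ costs $O(n^{-1/2})$.

Put $d=|\tau-nt_0|$, $\mu=f(\tau/n)$ and $\zeta=\hat\mu-\mu$. W.o.p., $|\hat\tau-\tau^*|\le5v$ whatever the value of $d$.

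Suppose that $d>8v$. The noise in $\hat\mu_\rho(k)$ has variance $O(1/\rho)$. A union bound over $|k-\tau|\le v$, together with (6) and (8), shows that w.o.p.
$$|\hat\mu_\rho(\tilde\tau)-\mu|\le w_\rho/2\quad\text{for all dyadic }\rho\le\min\{r,d/(2c_K)\}.\tag{9}$$
All these intervals $J_\rho$ contain $\mu$, so $J\subset J_\rho$ and $|\zeta|\le2w_\rho$ for each such $\rho$. If $|\zeta|\le v^{-2}/2$, then (6), (7) and Lemma A.1(c) give
$$\hat\tau-\tau^*=\zeta D_v(\xi)+\tilde O(\zeta^2+n^{-1/2}).\tag{10}$$
Here $D_v(\xi)=\tilde O(1)$ w.o.p. For larger $|\zeta|$ we use the bound $5v$. In either case $|\hat\tau-\tau^*|=\tilde O(|\zeta|+n^{-1/2})$.

**I. Locations near the jump, $d\le2c_Kr$.** If $d>8v$, take the largest dyadic $\rho\le\min\{d/(2c_K),n^{1-1/(2m)}\}$. This gives $\Delta_\tau^2=\tilde O(d^{-1}+n^{-1+1/(2m)})$. If $d\le8v$, then $\Delta_\tau^2=\tilde O(1)$. The total contribution to the average is
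$$\tilde O\big(n^{-1}+rn^{-2+1/(2m)}\big)=o(1/r),$$
because $1/(2m)<2/(2m+1)$.

**II. Locations far from the jump, $d>2c_Kr$.** Now $\mu\in J$ by (9). Hence $|\zeta|\le|\hat\mu_r(\tilde\tau)-\mu|$, and also $|\zeta|=O(n^{-c})$. Put
$$\beta(t)=\int K(x)f(t+hx)\,dx-f(t),\qquad k_j=\int_{(j-1)/r}^{j/r}K,\qquad \zeta^\circ=\beta(\tau/n)+\sum_{|j|>v}k_j\xi_j .$$
Moving the centre from $\tilde\tau$ to $\tau$ changes the deterministic part of $\hat\mu_r$ by $\tilde O(n^{-1/2})$. Since $K$ is smooth, it changes the noise by $\tilde O(r^{-3/2})$ w.o.p., uniformly over shifts of size at most $v$. Deleting the noise terms with $|j|\le v$ costs $\tilde O(1/r)$. Therefore $\hat\mu_r(\tilde\tau)-\mu=\zeta^\circ+\tilde O(n^{-1/2})$.

The variables $\zeta^\circ$ and $D_v(\xi)$ are independent. So (10) yields
$$\Delta_\tau\le\{\sqrt\Gamma+o(1)\}\|\zeta^\circ\|_2+\tilde O(n^{-1/2}),\qquad \|\zeta^\circ\|_2^2=\beta(\tau/n)^2+\frac{N(K)+o(1)}r.\tag{11}$$

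Extend the piecewise derivative $f^{(m)}$ by zero to $\mathbb R$. By Plancherel's identity, the right side of (8) with $\lambda=h$ has $L^2(\mathbb R)$ norm at most $h^mL\|\widehat G\|_\infty$. By (6), $\beta$ varies by $O(n^{-1/2})$ on $[\tau/n,(\tau+1)/n]$. Hence
$$\frac1n\sum_{\tau\text{ far}}\beta(\tau/n)^2\le\frac{L^2\|\widehat G\|_\infty^2+o(1)}r.$$
Since $|I_n|\sim n$, squaring and averaging (11) proves the lemma. □

### C.2 Proof of Theorem 4.1

**I. Upper bound over $\mathcal F$.** For a fixed kernel, Lemmas A.2 and C.2 bound the average risk by $R+\{\Gamma V(K)+o(1)\}/r$, because $(nr)^{-1/2}=o(1/r)$.

Now select the kernel from a finite list using $\hat s$. The w.o.p. statements above hold simultaneously for all kernels in the list. The statistic $\hat s$ uses only the two ends of the sample. For large $n$, its law does not depend on $\tau\in I_n$, and it is independent of $D_v(\xi)$ and of each kernel's $\zeta^\circ$. The bound therefore holds with $V(K)$ replaced by the expected value of $V$ at the selected kernel. By Lemma C.1, this expectation tends to the minimum of $V$ over the list.

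Take a sequence of kernels that contains a minimizing sequence for every rational pair of unequal variances. If both variances change by factors close to one, then $V$ changes by a factor close to one, uniformly in $K$. By Lemma B.1, the infimum of $V$ along the sequence is therefore at most $P(\nu_m)$ for every $\sigma\ne\delta$. All bounds are locally uniform in $(\sigma,\delta)$. A diagonal argument, using initial segments of the sequence that grow slowly enough, gives one estimator that attains the bound for every $\sigma\ne\delta$.

**II. A prior on $\mathcal S$.** Fix $\eta\in(0,1)$ and put $S=(1-\eta)\min(S_*,1/\eta)$. Let $X$ be the smooth, centred, stationary Gaussian process with covariance $\frac1{2\pi}\int S(\omega)e^{i\omega t}d\omega$. Take
$$f(t)=h^mX(t/h),$$
and let $\tau$ be independent of $f$ and uniform on $I_n$.

As an element of $L^2[0,1]$, $X^{(j)}(\cdot/h)$ has mean squared norm $\frac1{2\pi}\int\omega^{2j}S$. Its covariance operator has norm at most $h\sup_\omega\omega^{2j}S(\omega)$. By (4) and Gaussian concentration, w.o.p. $\|f^{(m)}\|_{L^2}\le L$ and $\|f^{(j)}\|_{L^2}=O(h^{m-j})$ for $j<m$. The inequality $\|g\|_\infty^2\le\|g\|_{L^2}^2+2\|g\|_{L^2}\|g'\|_{L^2}$ then gives $f\in\mathcal S$ w.o.p. Also $\max_i|f(i/n)|\le r^{-1/2}\log n$ w.o.p.

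We may assume that $\hat\tau\in[0,n]$. Its Bayes risk then exceeds its maximal average risk over $\mathcal S$ by at most $o(1/r)$.

**III. Lower bound.** Put $z=(y_{\tau+i})_{|i|\le v}$ and $\mu=f(\tau/n)$. Applying (1) and (6) conditionally on $(f,\tau)$ gives
$$\|\tau^*-\tau-T_v(z)-\mu D_v(z)\|_2=\tilde O(n^{-1/2}),\qquad \mathbb ED_v(z)^2\to\Gamma .$$
The variables $\hat\tau-\tau-T_v(z)$ and $D_v(z)$ are functions of $(y,\tau)$. Hence
$$\|\hat\tau-\tau^*\|_2\ge\big(\mathbb E[D_v(z)^2\operatorname{Var}(\mu\mid y,\tau)]\big)^{1/2}-\tilde O(n^{-1/2}).$$

For large $n$, the sequence $f(i/n)=r^{-1/2}X(i/r)$ has spectral density $S(r\,\cdot)$ on $[-\pi,\pi]$. Conditioning on the doubly infinite noisy sequence can only reduce a Gaussian conditional variance. By Lemma B.2,
$$\operatorname{Var}(\mu\mid y,\tau)\ge\frac{1-e^{-(a-b)\mathcal I(S)/r}}{a-b}=\frac{\mathcal I(S)+o(1)}r .$$
Lemma A.2 now bounds the Bayes risk below by $R+\{\Gamma\mathcal I(S)-o(1)\}/r$. As $\eta\downarrow0$, $\mathcal I(S)\uparrow P(\nu_m)$ by (4). □

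### C.3 Proof of Corollary 4.1

The upper bound for a fixed kernel was proved above. For the converse, fix $\omega>0$ and $0<L'<L$, and take
$$f(t)=\sqrt2L'(h/\omega)^m\cos(\omega t/h).$$
For large $n$, $f\in\mathcal S$ and every $\tau$ is far. W.o.p., $|\hat\mu_r(\tilde\tau)-\mu|=\tilde O(r^{-1/2})$. Every $w_\rho$ is at least $n^{-(2m-1)/(4m)}$, which is polynomially larger. By (9), the projection leaves $\hat\mu_r(\tilde\tau)$ unchanged, so (10) gives equality in (11). The average of $r\beta(\tau/n)^2$ tends to $L'^2|1-\widehat K(\omega)|^2/\omega^{2m}$. Apply Lemma A.2 and take the supremum over $\omega$ and $L'$.

If $K$ is even, then $N(K)=\bar\nu\int K^2$ with $\bar\nu=(\sigma^2+\delta^2)/2$. Let $S$ be the spectrum in (4) for $a=b=1/\bar\nu$. Then
$$V(K)\ge\frac1{2\pi}\int\{S|1-\widehat K|^2+\bar\nu|\widehat K|^2\}\ge\frac1{2\pi}\int\frac S{1+S/\bar\nu}=P(\bar\nu).$$
Finally, $q(x)\ge(1+\sqrt{ab}\,x)^2$ gives $\nu_m\le\sigma\delta<\bar\nu$. The ratio $\bar\nu/(\sigma\delta)$ tends to infinity as $\sigma/\delta\to0$ or $\infty$. □

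### C.4 Proof of Theorem 4.2

**I. Upper bound.** In Algorithm 1, replace $\hat\mu$ by the average of the $y_i$ with $|i-\tilde\tau|\le\sqrt n$. By (6), on this range $f$ is within $O(n^{-1/4})$ of a step function with jump $\kappa'$, where $|\kappa'|\le\kappa$. The following statements hold w.o.p., up to errors $\tilde O(n^{-1/4})$.

- If $|\tau-nt_0|\le3v$, then $\hat\mu$ is the midpoint of the two levels.
- Otherwise the step function is constant on $|i-\tau|\le3v$. The estimate $\hat\mu$ differs from that constant by $\pm\lambda\kappa'$, where $\lambda\le1/2$ is the fraction of the indices $|i-\tau|\le\sqrt n$ that lie across the jump.

In both cases,
$$y_{\tau+i}-\hat\mu=\xi_i+u_i+\tilde O(n^{-1/4})\qquad(|i|\le3v)$$
for a deterministic $u\in\{-t,t\}^{\mathbb Z}$ with $0\le t\le\kappa/2$. For $\kappa\le2c_0$, (7) and Lemma A.1(c) give $\hat\tau-\tau=T(\xi+u)+\tilde O(n^{-1/4})$.

The function $T$ depends only on the absolute values of the coordinates, and the $\xi_i$ are independent and symmetric. So $T(\xi+u)$ has the same law as $T(\xi-t\mathbf 1)$. By (3), the limit superior of the worst-case risk is at most $R+\Gamma\kappa^2/4+O(\kappa^3)$.

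**II. Lower bound.** Let $k_0=\lfloor n/2\rfloor$, $M=\kappa^{-3/2}$ and $l=\lceil\kappa^{-7/4}\rceil$. Give $\tau$ the second prior of Lemma A.2, and let $\theta$ be an independent uniform sign. Let $f$ equal $-\kappa/2$ up to index $k_0-3\theta l$ and $\kappa/2$ afterwards. For small $\kappa$ and large $n$, $f\in\mathcal F_\kappa$. The limits in the next two paragraphs are as $\kappa\to0$, uniformly in $n\ge8l$.

Given $\tau$, the two laws of $y$ have Kullback–Leibler divergence $O(l\kappa^2)\to0$. Their total variation distance equals the conditional mean of $|\mathbb E[\theta\mid y,\tau]|$. Hence $\operatorname{Var}(\theta\mid y,\tau)\to1$ in probability.

The event $\mathcal E=\{|\tau-k_0|\le l\}$ has probability tending to one. On it, $z=(y_{\tau+i})_{|i|\le l}$ equals $\xi+\frac12\theta\kappa\mathbf 1$. By (1),
$$\|\hat\tau-\tau^*\|_2\ge\frac\kappa2\big(\mathbb E[\mathbb I_{\mathcal E}D_l(z)^2\operatorname{Var}(\theta\mid y,\tau)]\big)^{1/2}-C\kappa^2=\{\tfrac12\sqrt\Gamma-o(1)\}\kappa .$$
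Since $1/M=o(\kappa)$, Lemma A.2 bounds the Bayes risk below by $R+\Gamma\kappa^2/4-o(\kappa^2)$.

For fixed $\kappa$ and $\hat\tau\in[0,n]$, the values $\tau\notin I_n$ contribute $o(1)$ to this Bayes risk as $n\to\infty$. This proves the expansion.

The two consequences follow from the inclusions $\mathcal S\subset\mathcal F_{\kappa'}\subset\mathcal F_\kappa$ for $\kappa'\le\kappa$, from $\Gamma>0$, and from $\mathcal M_n(\mathcal S)\ge\mathcal A_n(\mathcal S)$. Boundedness follows from Lemma C.1. □

### C.5 Proof of Theorem 4.3

After rescaling, assume that $\delta=1$. Put
$$\eta^2=\frac{\log a}{a-1}\sim2\sigma^2\log(1/\sigma),\qquad p_*=\sqrt{2/\pi}\,\eta .$$
Then $W_k-W_{k-1}=\frac12(a-1)(\eta^2-x_k^2)$. We show that $R\sim p_*$ and that both limiting minimax risks are asymptotic to $2p_*$.

**I. Upper bounds.** Let $\hat\mu_-$ and $\hat\mu_+$ be the averages of the $\lfloor\sqrt n\rfloor$ observations immediately to the left and to the right of the window $[\tilde\tau-2v,\tilde\tau+2v]$. Put $\hat x_i=\min_\pm|y_i-\hat\mu_\pm|$. Let $\check\tau$ maximize $\sum_{\tilde\tau-2v<i\le k}(\eta^2-\hat x_i^2)$ over $k$ in the window.

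There is a deterministic $\varepsilon_n=\tilde O(n^{-1/4})$ for which two facts hold w.o.p. First, $\hat\mu_\pm$ are within $\varepsilon_n$ of deterministic numbers, namely the averages of $f(i/n)$ over the $\lfloor\sqrt n\rfloor$ indices on either side of $\tau$. Second, $\hat x_i\le|\epsilon_i|+\varepsilon_n$ throughout the window, because one of the two blocks lies on the same side of the jump as $i$.

Suppose that $\check\tau=\tau+k$ with $k\ge1$. Then $(y_{\tau+1},\dots,y_{\tau+k})$ lies in one of $2^k$ fixed balls of radius $\sqrt k(\eta+\varepsilon_n)$. The density of this vector is at most $(2\pi)^{-k/2}$, and a ball of radius $\sqrt k\eta$ has volume at most $(2\pi e\eta^2)^{k/2}$. As $n\to\infty$, the resulting probability bound tends to $(2\sqrt e\,\eta)^k$. For $k=1$, using the exact length of the intervals gives $2p_*$.

Suppose that $\check\tau=\tau-k$. Then $\sum_{-k<i\le0}\xi_i^2\ge k(\eta-\varepsilon_n)^2$. We use $a\eta^2\ge\log a$ and the Chernoff bound $\mathbb P(\chi_k^2\ge kx)\le(xe^{1-x})^{k/2}$ for $x\ge1$. In the limit, the probability is at most $(\sqrt e\,\eta)^k$. For $k=1$, the normal tail bound gives $\sigma$.

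For small $\sigma$, these bounds decay geometrically in $k$, uniformly for large $n$. Summing them with weights $k^2$ gives
$$\limsup_n\mathcal M_n(\mathcal F)\le2p_*+\sigma+O(\eta^2)=(2+o(1))p_* .$$
The same calculation, with one ball in place of $2^k$, applies to $g(\xi)=\operatorname{argmax}_kW_k(\xi)$. By (3), $R\le(1+o(1))p_*$.

**II. Lower bounds.** We use a constrained-risk argument in the manner of Brown & Low (1996). Fix $\lambda\in(0,1)$ and $0<\kappa'\le\min(\kappa,B)$, and let $k=\lfloor n/2\rfloor$. Let $f$ step from $0$ to $\kappa'$ after index $\tau_0$. The following three laws differ only in the distribution of $y_{k+1}$.

| Law | $(\tau,\tau_0)$ | Distribution of $y_{k+1}$ |
|---|---|---|
| $\mathbb P_0$ | $(k,k)$ | $N(\kappa',1)$ |
| $\mathbb P_1$ | $(k+1,k+1)$ | $N(0,\sigma^2)$ |
| $\mathbb P_2$ | $(k+1,k)$ | $N(\kappa',\sigma^2)$ |

For small $\sigma$, the events $\mathcal E_1=\{|y_{k+1}|\le\lambda\eta\}$ and $\mathcal E_2=\{|y_{k+1}-\kappa'|\le\lambda\eta\}$ are disjoint. On $\mathcal E_j$,
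$$d\mathbb P_j/d\mathbb P_0\ge\Lambda:=\sigma^{-1}e^{-\lambda^2a\eta^2/2}\to\infty .$$
Let $\varrho$ be the largest of the three risks of an estimator $\hat\tau$, and put $\mathcal E=\mathcal E_1\cup\mathcal E_2$. By Minkowski's inequality,
$$\mathbb P_0(\mathcal E)^{1/2}\le\{\mathbb E_0(\hat\tau-k)^2\}^{1/2}+\{\mathbb E_0[(\hat\tau-k-1)^2\mathbb I_{\mathcal E}]\}^{1/2}\le\sqrt\varrho\,\big(1+\sqrt{2/\Lambda}\big).$$
Moreover, $\mathbb P_0(\mathcal E)\sim\lambda(1+e^{-\kappa'^2/2})p_*$, and this probability does not depend on $n$. Let $\sigma\to0$, and then $\lambda\uparrow1$ and $\kappa'\downarrow0$. This gives $\liminf_n\mathcal M_n(\mathcal F_\kappa)\ge(2-o(1))p_*$.

Finally, apply the same argument to $\tau^*$, whose risk is $R$ at every location, taking $f=0$ and using only $\mathbb P_0$, $\mathbb P_1$ and $\mathcal E_1$. It gives $R\ge(1-o(1))p_*$, which completes the proof. □
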